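\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\Uz}{\mathbin{\mathtt{U}_z}}
\newcommand{\R}{\mathbin{\mathtt{R}}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\true}{\mathtt{t\!t}}
\newcommand{\false}{\mathtt{f\!f}}
\newcommand{\game}[1]{\mathcal{G}_{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cput}{\mathit{put}}
\newcommand{\cclr}{\mathit{clr}}
\newcommand{\cget}{\mathit{get}}
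\newcommand{\lit}{\mathrm{lit}}
\newcommand{\ctl}{\textup{CTL}\xspace}
\newcommand{\ctlstar}{\textup{CTL}$^{*}$\xspace}
\newcommand{\ctlplus}{\textup{CTL}$^{+}$\xspace}

\title{Memory and Determinisation in Satisfiability Games\\ for Branching-Time Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedmann, Latte and Lange characterised satisfiability in \ctlstar by a game
whose configurations are sets of sets of subformulas. To solve the game they
annotate it with a deterministic automaton of doubly exponential size, also for
the fragment \ctlplus. We determine how much of this annotation is needed.

For \ctlstar we prove three lower bounds, all for formulas in which temporal
operators are nested at most two deep between path quantifiers. There is a
formula of length $\Oh(n)$ such that any deterministic parity automaton which
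recognises its winning condition exactly yields a determinisation of all
B\"uchi automata with $2^n$ states. For each player there are formulas of length
$\Oh(n)$ on which this player wins but needs memory $2^{2^n}$ in addition to the
configurations. Finally, satisfiability is EXPTIME-complete when the game graph
for some order of rule applications is supplied as part of the input.

For \ctlplus the last problem is solvable in polynomial time, the refuting
player needs no memory, and the other player needs memory $2^{\Theta(n)}$ in the
worst case. Determinisation can be replaced by a counter. Thus the games
separate two logics whose satisfiability problems have the same complexity.
\end{abstract}

\section{Introduction}

Satisfiability in the branching-time logic \ctlstar is complete for doubly
exponential time~\cite{VS85,EJ99}. So is satisfiability in its fragment
\ctlplus, where temporal operators cannot be nested without a path quantifier
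in between~\cite{JL03}. Both logics can also enforce models of doubly
exponential size~\cite{VS85,Lan08}. By the usual measures they are equally hard.

\subsubsection*{Games and automata.}
Friedmann, Latte and Lange~\cite{FLL13} treat both logics with one game.
Player~0 defends the satisfiability of a formula and player~1 attacks it. The
configurations and rules are those of a tableau calculus. A global winning
condition forbids plays in which an eventuality is postponed forever. The game
is solved by taking its product with a deterministic automaton for this
condition. For \ctlstar the automaton comes from B\"uchi determinisation, and for
\ctlplus from co-B\"uchi determinisation. In both cases the game graph and the
automaton are each bounded doubly exponentially. The authors doubt that
determinisation can be avoided altogether for \ctlstar, and they ask whether this
step can be improved or replaced.

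\subsubsection*{Other approaches.}
For \ctl it suffices to build a graph of sets of formulas and to prune it, in
time polynomial in the size of the graph~\cite{EH85}. Methods for richer logics
record more than formulas. Reynolds' tableaux for \ctlstar need a test for
repetitions~\cite{Rey11}. Global caching for the alternation-free
$\mu$-calculus attaches a set of focused formulas to each node~\cite{HSE16}.
Cyclic proof systems for \ctlstar and for the $\mu$-calculus use annotated
sequents~\cite{ALM23,DKMV23}.

\subsubsection*{The cost of the winning condition.}
The known lower bounds do not tell whether such additional information is
necessary. There are doubly exponentially many configurations, and this alone
could account for the complexity of \ctlstar and for the size of its models.
Moreover, a configuration already lists all pending obligations, so it might
contain nearly everything that a player has to know. We show that this is the
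case for \ctlplus, and that it fails by a doubly exponential margin as soon as
one more level of nesting is allowed.

\subsubsection*{Results.}
All statements concern the \ctlstar games of~\cite{FLL13}. The lower bounds for
\ctlstar use nesting depth two.
\begin{itemize}[leftmargin=1.2em]
\item[--] The winning condition of a single formula of length $\Oh(n)$ encodes
  every B\"uchi automaton with $2^n$ states. A deterministic parity automaton
  recognising it exactly needs $2^{\Omega(n2^n)}$ states and $2^n-2$ priorities
  (Theorem~\ref{thm:universal}, Corollary~\ref{cor:dpa}).
\item[--] Giving up exact recognition does not remove an exponential. Either
  player may need memory $2^{2^n}$ on a formula of length $\Oh(n)$
  (Theorem~\ref{thm:memory}). This bounds every annotation of the configurations
  which makes the winning strategies of one of the players positional.
\item[--] Giving up annotations does not help either. Satisfiability is
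  EXPTIME-complete when a \emph{pre-tableau}, i.e.\ the game graph for some order
  of rule applications, is part of the input (Theorem~\ref{thm:exptime}). Hence,
  unconditionally, \ctlstar has no pruning procedure which is polynomial in the
  pre-tableau.
\item[--] \ctlplus has such a procedure. A counter with exponentially many values
  replaces the doubly exponential automaton. Player~1 needs no memory, and
  exponential memory is sufficient and sometimes necessary for player~0
  (Theorems~\ref{thm:positional}, \ref{thm:plus} and~\ref{thm:pluslower}). This
  improvement requires a change of the winning condition
  (Proposition~\ref{prop:exact}).
\end{itemize}
The obstacle to a lower bound on memory is that configurations can store
exponentially many bits. Player~0 can even write to them on purpose, by taking on
obligations which she could have avoided. We construct formulas for which, at
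the decisive moments, every harmless obligation is present anyway and every
other one loses the game.

\subsubsection*{Organisation.}
Section~\ref{sec:games} recalls the logics and the games.
Section~\ref{sec:automata} deals with automata for the winning condition.
Section~\ref{sec:lower} proves the lower bounds on memory and time for \ctlstar,
and Section~\ref{sec:plus} treats \ctlplus. Section~\ref{sec:compare} relates the
results and techniques to earlier work, and Section~\ref{sec:further} lists open
questions.

\section{Branching-Time Logics and Their Games}
\label{sec:games}

\subsection{The Logics}

Formulas are built from the \emph{literals} $\true,\false,p,\neg p$ with
$\lor$, $\land$, the temporal operators $\X,\U,\R$ and the path quantifiers
$\E,\A$. They have the usual semantics over paths of total transition systems.
We write $\F\varphi$ for $\true\U\varphi$ and $\G\varphi$ for $\false\R\varphi$.
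The suffix of a path or word $\pi$ from position $t$ is $\pi^t$. The logic
\ctlstar consists of the state formulas. Its fragment \ctlplus is generated by
$\varphi$ in
\[
 \varphi ::= \ell \mid \varphi\lor\varphi \mid \varphi\land\varphi \mid \E\psi \mid \A\psi,
 \qquad
 \psi ::= \varphi \mid \psi\lor\psi \mid \psi\land\psi \mid \X\varphi
   \mid \varphi\U\varphi \mid \varphi\R\varphi,
\]
where $\ell$ ranges over literals. The \emph{nesting depth} of a formula is the
largest number of temporal operators on a segment of a branch of its syntax tree
that contains no path quantifier. In \ctlplus it is at most one.

The \emph{size} $|\vartheta|$ is the number of subformulas of $\vartheta$, and
the \emph{length} is the number of nodes in its syntax tree. Upper bounds are
stated for the size and lower bounds for the length, so both hold for either
measure.

\subsection{The Rules and the Winning Condition}

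We recall the game $\game{\vartheta}$ from~\cite[Section~3]{FLL13}. A
\emph{block} is a set of formulas labelled with a path quantifier. The block
$\A\Sigma$ means $\A\bigvee\Sigma$, and $\E\Pi$ means $\E\bigwedge\Pi$. A
\emph{configuration} is a set of blocks and literals, read conjunctively. It is
\emph{inconsistent} if it contains $\false$, $\A\emptyset$, or both $p$ and
$\neg p$ for some $p$. We put $\X\Delta=\{\X\varphi\mid\varphi\in\Delta\}$.

\begin{figure}[t]
\[
\begin{array}{r@{\ \Rightarrow\ }l@{\qquad}r@{\ \Rightarrow\ }l}
\A(\varphi\land\psi,\Sigma) & \A(\varphi,\Sigma),\ \A(\psi,\Sigma) &
\E(\varphi\land\psi,\Pi) & \E(\varphi,\psi,\Pi)\\
\A(\varphi\lor\psi,\Sigma) & \A(\varphi,\psi,\Sigma) &
\E(\varphi\lor\psi,\Pi) & \E(\varphi,\Pi)\ \mid\ \E(\psi,\Pi)\\
\A(\ell,\Sigma) & \ell\ \mid\ \A\Sigma &
\E(\ell,\Pi) & \ell,\ \E\Pi\\
\A(Q\varphi,\Sigma) & Q\{\varphi\}\ \mid\ \A\Sigma &
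\E(Q\varphi,\Pi) & Q\{\varphi\},\ \E\Pi
\end{array}
\]
\[
\begin{array}{r@{\ \Rightarrow\ }l}
\A(\varphi\U\psi,\Sigma) & \A(\psi,\varphi,\Sigma),\ \A(\psi,\X(\varphi\U\psi),\Sigma)\\
\A(\varphi\R\psi,\Sigma) & \A(\psi,\Sigma),\ \A(\varphi,\X(\varphi\R\psi),\Sigma)\\
\E(\varphi\U\psi,\Pi) & \E(\psi,\Pi)\ \mid\ \E(\varphi,\X(\varphi\U\psi),\Pi)\\
\E(\varphi\R\psi,\Pi) & \E(\psi,\varphi,\Pi)\ \mid\ \E(\psi,\X(\varphi\R\psi),\Pi)\\
\E\emptyset & \text{nothing}
\end{array}
\]
\caption{The local rules. Here $Q\in\{\A,\E\}$, and a bar separates alternatives.}
\label{fig:rules}
\end{figure}

Plays start in $\{\E\{\vartheta\}\}$. Player~0 loses in an inconsistent
configuration, and she wins in a consistent one without blocks. Otherwise, if a
\emph{local rule} of Figure~\ref{fig:rules} applies, she selects a
\emph{principal} block, a principal formula in it and an alternative, and the
block is replaced accordingly. In the rule for $\A(\ell,\Sigma)$ we say that she
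\emph{closes} the block by $\ell$, or that she \emph{drops} $\ell$. If no local
rule applies then the configuration is \emph{modal}. It has the form
\[
 \E\X\Pi_1,\dots,\E\X\Pi_r,\ \A\X\Sigma_1,\dots,\A\X\Sigma_s,\ \Lambda
\]
for a set $\Lambda$ of literals. In a \emph{modal step} player~1 selects some
$j$ and moves to $\E\Pi_j,\A\Sigma_1,\dots,\A\Sigma_s$. If $r=0$ the only
successor is $\A\Sigma_1,\dots,\A\Sigma_s$. A play records both the
configurations and the rule applications.

In each move a rewritten block is \emph{connected} to the blocks that replace
it, and any other surviving block is connected to its copy. The formulas inside
connected blocks are connected in the same way. The connection to the new block
$Q\{\varphi\}$ in the two rules for $Q\varphi$ is \emph{spawning}. A
\emph{trace} is an infinite sequence of connected blocks in a play, and a
\emph{thread} is an infinite sequence of connected formulas in a trace. Every
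block and every formula has a predecessor, so we may specify traces and threads
from some point onwards. A $\U$-thread contains some $\U$-formula infinitely
often, and $\R$-threads are defined likewise. A $Q$-trace consists of $Q$-blocks
from some point on. The \emph{bad} traces are the $\E$-traces with a $\U$-thread
and the $\A$-traces without an $\R$-thread. Player~0 wins an infinite play iff
it has no bad trace.

\begin{proposition}[{\cite[Sections~3.2, 4 and~5.7]{FLL13}}]\label{prop:fll}
\leavevmode
\begin{enumerate}
\item An infinite play has infinitely many modal steps. A trace has finitely
  many spawning connections. A thread eventually stays within
  $\{\alpha,\X\alpha\}$ for some $\U$- or $\R$-formula $\alpha$.
\item Player~0 wins $\game{\vartheta}$ iff $\vartheta$ is satisfiable.
\item If $\vartheta$ is satisfiable then she wins for any order of the local
  rule applications, by a strategy which keeps the configuration true in a current
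  state of a model and drops no literal that is true in this state.
\end{enumerate}
\end{proposition}

The modal steps cut a play into \emph{rounds}, numbered from $0$. If round $t$
ends in a modal configuration, let $w_t$ be the set of propositions which occur
positively among the literals of that configuration. All those literals are true
in $w_t$. The round is \emph{honest} if no literal that is true in $w_t$ is
dropped in it. The \emph{word} of an infinite play is $w=w_0w_1\dots$

\begin{lemma}\label{lem:word}
Let $\A\Sigma$ occur in round $t$ of an infinite play with word $w$. Suppose
that no $\R$ and no path quantifier occurs within $\Sigma$.
\begin{enumerate}
\item If $w^t\not\models\bigvee\Sigma$ then the play has a bad trace.
\item If all rounds are honest and some trace passes through this occurrence of
  $\A\Sigma$, then $w^t\not\models\bigvee\Sigma$.
\end{enumerate}
\end{lemma}

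\begin{proof}
Call a formula occurring in round $t'$ false if it fails on $w^{t'}$.

(a) A block of false formulas is always connected to another such block. Indeed,
it cannot be closed by a false literal. If $\varphi\U\psi$ is false then so are
$\psi$ and one of $\varphi$ and $\X(\varphi\U\psi)$. The Boolean rules and the
modal step are immediate. We obtain an $\A$-trace which from round $t$ on has no
$\R$-formulas.

(b) We show by induction on formulas that all members of the blocks on the trace
are false, from the given occurrence on. For $\X\varphi$ this follows from the
hypothesis for $\varphi$ in the next round. Any other member becomes principal
before its round ends. A literal is then dropped, since the trace continues, so
it is false by honesty. For a disjunction both disjuncts appear on the trace,
and for a conjunction one conjunct does. For $\varphi\U\psi$ the formula $\psi$
appears, and either $\varphi$ appears or $\varphi\U\psi$ returns in the next
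round. So $\psi$ is false forever, or up to and including a round in which
$\varphi$ is false.
\end{proof}

\subsection{Memory and Pre-Tableaux}

We identify a strategy with the tree of the plays that conform to it.

\begin{definition}
The \emph{memory of a strategy at} a configuration $C$ is the number of distinct
subtrees whose root is labelled with $C$. Its \emph{memory} is the supremum of
these numbers.
\end{definition}

Suppose that the moves of a strategy depend only on the current configuration
and on the state of a deterministic automaton with $m$ states which reads the
play. Then its memory is at most $m$. In particular, positional strategies have
memory~$1$.

\begin{definition}
A \emph{pre-tableau} for $\vartheta$ is a subgraph $H$ of $\game{\vartheta}$
which contains the initial configuration and all moves from its modal
configurations. For every other configuration $C$ of $H$ in which the play does
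not end, one principal block and formula is fixed, and $H$ contains the moves
for the alternatives of that rule. There is one exception: the alternative of
dropping $\ell$ is omitted if $\ell=\true$ or $\ell\in C$.
\end{definition}

The omitted moves would keep an obligation that can be discharged for free. A
pre-tableau only restricts player~0. By Proposition~\ref{prop:fll} she wins on
it iff $\vartheta$ is satisfiable.

We use nondeterministic B\"uchi automata (NBA) and deterministic parity automata
(DPA). A DPA accepts if the greatest priority of a state visited infinitely
often is even. Its \emph{index} is the number of its priorities. An NBA with $N$
states can be turned into an equivalent DPA with $2^{\Oh(N\log N)}$ states and
index $\Oh(N)$~\cite{Pit07}. The following upper bounds are essentially those
of~\cite{FLL13}.\footnote{We do not use the deterministic automaton for
$\E$-traces of~\cite[Section~5.5]{FLL13}, which appears to need an assumption on
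the order of rule applications. In the game for
$\E(\F p\land\G\neg p)\land\A\G\E\F p$, player~0 can in every round postpone
$\F p$ in the newly spawned block first. The automaton follows that block, and
it returns to its accepting state when player~1 selects the other one.}

\begin{proposition}\label{prop:upper}
The game $\game{\vartheta}$ is determined, and the winner has a winning strategy
with memory $2^{2^{\Oh(|\vartheta|)}}$. Given $\vartheta$ and a pre-tableau for
it, satisfiability is decidable in time exponential in the size of this input.
\end{proposition}

\begin{proof}
Consider plays which use only blocks from a given set of $b$ blocks. An NBA with
$\Oh(b\,|\vartheta|)$ states detects a bad trace in them. It guesses the trace.
For an $\E$-trace it also guesses a $\U$-thread. For an $\A$-trace it cycles
through the $\R$-subformulas $\rho$. On turning to $\rho$ it marks $\rho$ and
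$\X\rho$ in the current block, as far as they are present. It passes the marks
along connections within $\{\rho,\X\rho\}$, and turns to the next formula when
none is left. By K\"onig's lemma and Proposition~\ref{prop:fll}(a), it completes
infinitely many cycles iff the trace has no $\R$-thread.

Determinise and complement this NBA, and take the product with the game. The
resulting parity game is positionally determined, and can be solved in time
$v^{\Oh(d)}$ if it has $v$ nodes and index $d$~\cite{Zie98}. For the first claim
we have $b=2^{\Oh(|\vartheta|)}$. For the second, $b$ is bounded by the size of
the input.
\end{proof}

\section{Deterministic Automata for the Winning Condition}
\label{sec:automata}

Player~0 decides separately for each block whether to close it. This freedom
lets her draw the run graph of an arbitrary B\"uchi automaton into a play. For
$n\ge 2$ let
\[
 \varphi_n := \F\Big(p\lor\G p\lor\bigvee_{i=1}^n(\X a_i^0\land\X a_i^1)\Big),
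 \qquad
 T_q:=\{a_1^{q_1},\dots,a_n^{q_n}\}\quad\text{for }q\in\{0,1\}^n .
\]

\begin{theorem}\label{thm:universal}
Let $\mathcal A$ be a DPA with $m$ states and index $d$ which accepts an
infinite play of $\game{\A\varphi_n}$ iff it has no bad $\A$-trace. Then for
every NBA $\mathcal B$ with $N\le2^n$ states, the complement of $L(\mathcal B)$
is recognised by a DPA with at most $m\cdot d\cdot 2^N$ states and index at most
$d$.
\end{theorem}

\begin{proof}
Name the states of $\mathcal B$ by elements of $\{0,1\}^n$. Let $q_I$ be its
initial state and $\delta$ its transition relation. Put
$\Delta_q:=\{\varphi_n\}\cup T_q$ if $q$ is final, and
$\Delta_q:=\{\varphi_n,\G p\}\cup T_q$ otherwise. For a set $Y$ of states let
$C_Y:=\{\A\Delta_q\mid q\in Y\}$. For each letter $c$ with
$\delta(Y,c)\neq\emptyset$ we fix a round from $C_Y$ as follows.

In each block $\A\Delta_q$ player~0 unfolds $\varphi_n$ and closes the resulting
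block that contains $\true$. She applies the Boolean rules exhaustively, and
then unfolds $\G p$ everywhere. This leaves the blocks
\[
 \A(p,T_q,\X\varphi_n,\X T_{q'})
 \quad\text{and}\quad
 \A(p,\false,T_q,\X\varphi_n,\X\G p,\X T_{q'})
 \qquad(q\in Y,\ q'\in\{0,1\}^n).
\]
Descendants of different blocks $\A\Delta_q$ have not merged, because they carry
different sets $T_q$. She keeps a block if its $\X$-formulas form the set
$\X\Delta_{q'}$ and $(q,c,q')\in\delta$. She closes all others by $p$.
Afterwards she drops all literals from the remaining blocks. The modal step
leads to $C_{\delta(Y,c)}$, and connections lead from $\A\Delta_q$ to
$\A\Delta_{q'}$ iff $(q,c,q')\in\delta$. In the same way she gets from the
initial configuration, via $\A\{\varphi_n\}$, to $C_{\{q_I\}}$.

Every input word on which $\mathcal B$ has a run thus yields an infinite play.
At the starts of the rounds its traces spell exactly the runs of $\mathcal B$.
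An $\R$-thread must eventually stay within $\{\G p,\X\G p\}$. So a trace has one
iff it eventually visits only blocks $\A\Delta_q$ with $q$ not final. Hence the
play has a bad $\A$-trace iff $\mathcal B$ accepts the word.

The required DPA stores the non-empty set $Y$, the state of $\mathcal A$, and
the greatest priority that $\mathcal A$ has seen in the last round including its
modal step. The last component is its own priority. If $Y$ becomes empty it
enters an accepting sink. An even priority is available for the sink because
$\mathcal A$ accepts some play.
\end{proof}

A DPA is complemented by shifting its priorities. So any construction of
automata for the winning condition is itself a B\"uchi determinisation
procedure, and it inherits the lower bounds for that problem.

\begin{corollary}\label{cor:dpa}
In Theorem~\ref{thm:universal} we have $m\ge2^{\Omega(n2^n)}$ and $d\ge2^n-2$.
\end{corollary}

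\begin{proof}
There are NBA with $N$ states whose complements need $2^{\Omega(N\log N)}$
states as NBA, and hence as DPA~\cite{Mic88,Loe99}. Take $N=2^n$ and use
$d\le m$. Next, consider the words over $\{1,\dots,2k\}$ whose greatest
recurring letter is even. They are recognised by an NBA with $2k+1$ states,
whereas a DPA for them or for their complement needs index $2k$~\cite{Wag79}.
Take $k=2^{n-1}-1$.
\end{proof}

\section{Lower Bounds on Memory and Time for \ctlstar}
\label{sec:lower}

The plays in Section~\ref{sec:automata} are foolish, since player~0 could win at
once by closing all blocks. A decision procedure need not classify such plays
correctly. The bounds of this section do not depend on how the winning condition
is represented.

\subsection{Lookup Games}

We use an auxiliary game in which the players fill and query two stores of keys.

\begin{definition}
A \emph{lookup game} is a tuple $\K=(P,K,u_I,\tau)$. The finite set $P$ of
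propositions contains five \emph{commands} $\cput_0,\cput_1,\cclr_0,\cclr_1,\cget$
and, disjoint from these, a set $K$ of \emph{key bits}. A \emph{position} is a set
$u\subseteq P$, and its \emph{key} is $u\cap K$. The initial position is $u_I$.
Finally, $\tau$ is a propositional formula over $P$ and two copies
$P^b=\{p^b\mid p\in P\}$, $b\in\{0,1\}$.

At a position $u$, player~0 \emph{offers} a pair $(u^0,u^1)$ of positions with
$(u,u^0,u^1)\models\tau$, and player~1 moves to one of them. We require that
every reachable position admits an offer and contains at most one command. It is
a \emph{put} if it contains $\cput_0$ or $\cput_1$, and a \emph{lookup} if it
contains $\cget$.

A lookup in a play \emph{succeeds} if, for some $e$, an earlier position with
the same key contains $\cput_e$ and no position in between contains $\cclr_e$ or
$\cget$. Player~0 wins iff infinitely many lookups succeed.
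\end{definition}

Thus $\cput_e$ inserts a key into store $e$, and $\cclr_e$ empties that store. A
lookup tests whether its key is in one of the stores, and then empties both. A
choice of player~0 is modelled by offers of the form $(u',u')$, and a binary
choice of player~1 by a single offer. The memory of a strategy at a position is
defined as before. A position is \emph{quiet} if it differs from $u_I$ and no
play enters it directly from a put.

\subsection{From Lookup Games to Formulas}

Fix a lookup game $\K$ and a new proposition $z$, which says that the simulation
of $\K$ is still running. Write $\varphi\Uz\psi$ for
$(z\land\varphi)\U(z\land\psi)$, and let
\[
 \beta := \Big(\bigvee_{e\in\{0,1\}}\cput_e\land(\neg\cclr_e\Uz\cget)\Big)
 \land
 \Big(\bigwedge_{x\in K}\ \bigvee_{\ell\in\{x,\neg x\}}
   \ell\land\big(\neg\cget\Uz(\cget\land\ell)\big)\Big).
\]
Consider a play of $\K$ with $z$ added to every position. Then $\beta$ holds
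exactly at those puts which make the next lookup succeed. So player~0 wins the
play iff $\beta$ holds infinitely often.

Let $\mathcal U$ be the set of the $2|K|+2$ until-subformulas of $\beta$. For a
position $u$ let $\lit(u):=\{z\}\cup u\cup\{\neg p\mid p\in P\setminus u\}$.
Define
\begin{align*}
 \gamma &:= \F(\neg z\lor\beta),\\
 \mu &:= \gamma\lor\Big(\bigvee_{\alpha\in\mathcal U}(\neg z\land\X\alpha)\Big),\\
 \kappa_b &:= \X z\land\bigwedge_{p\in P}\big((p^b\land\X p)\lor(\neg p^b\land\X\neg p)\big),\\
 \chi &:= \A\mu\ \land\ \E\X\neg z\ \land\
   \E\big(\neg z\lor(z\land\tau\land\E\kappa_0\land\E\kappa_1)\big),\\
 \vartheta_\K &:= \Big(\bigwedge\lit(u_I)\Big)\land\A\G\chi .
\end{align*}
The formula $\vartheta_\K$ has nesting depth two. Its length is linear in $|P|$
plus the length of $\tau$.

Two parts of it serve only to control the configurations. Call a block $\A S$
\emph{regular} if $\gamma\in S\subseteq\mathcal U\cup\{\gamma\}$, and
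\emph{stray} if $\emptyset\ne S\subseteq\mathcal U$. The formula $\mu$ is
equivalent to $\gamma$, but it generates all regular blocks, so that their
presence carries no information. Player~0 could create stray blocks by dropping
the literal $\true$ in the unfolding of $\gamma$. The conjunct $\E\X\neg z$ lets
player~1 punish this.

A \emph{$u$-configuration} consists of $\E\lit(u)$, $\A\{\G\chi\}$ and any number
of regular and stray blocks. The initial configuration also counts as a
$u_I$-configuration. An \emph{exit configuration} has $\E\{\neg z\}$ in place of
$\E\lit(u)$. Let $C_u$ be the $u$-configuration with all regular blocks and no
stray ones. The \emph{successors} of a round are those of its last
configuration.

\begin{lemma}\label{lem:round}
Let $C$ be a $u$-configuration or an exit configuration.
\begin{enumerate}
\item Every round from $C$ which ends consistently contains the block
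  $\A\{\mu\}$. If $C$ is a $u$-configuration then the final literals determine a
  valuation of all propositions, which makes $z$ true and encodes $u$ and an offer
  $(u^0,u^1)$ at $u$. The successors are a $u^0$-configuration, a
  $u^1$-configuration and an exit configuration. If $C$ is an exit configuration
  then the final literals include $\neg z$, and the only successor is an exit
  configuration.
\item If $C$ is a $u$-configuration and $u$ is not a put, then the successors in
  (a) contain all regular blocks.
\item If $C$ has no stray block then player~0 can play an honest round from $C$.
  For a $u$-configuration she can do so with any given offer at $u$. The successors
  of an honest round from $C$ have no stray block.
\item If player~0 follows a winning strategy then no round starts with a stray
  block.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The block $\A\{\G\chi\}$ unfolds to $\A\{\chi\}$ and $\A(\false,\X\G\chi)$.
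To stay consistent, player~0 has to drop $\false$ and to spawn a block for each
of the three conjuncts of $\chi$. The members of $\lit(u)$, respectively
$\neg z$, become literals of the configuration. This forces her choice between
the two disjuncts in the last conjunct. If $z$ is present then $\tau$ is reduced
to literals which imply it. Each $\E\{\kappa_b\}$ is reduced to one literal for
every $p^b$ and to the block $\E\X\lit(u^b)$, where $u^b$ is the position
described by these literals. Finally, the only $\X$-formulas which descend from
$\mu$ or from a regular or stray block are $\X\gamma$ and $\X\alpha$ with
$\alpha\in\mathcal U$.

(b) Let $\A S$ be regular. We follow connections from $\A\{\mu\}$, in whichever
order the rules are applied. When $\neg z\land\X\alpha$ is split, we follow
$\X\alpha$ if $\alpha\in S$, and $\neg z$ otherwise. When $\gamma$ is unfolded we
follow the block with $\X\gamma$. When $\beta$ is split we follow its first
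conjunct, and in the two conjunctions inside it we follow $\cput_e$. The only
literals that we meet are $\neg z$, $\cput_0$ and $\cput_1$. They contradict
$\lit(u)$, so they are dropped. We end in $\A\X S$.

(c) In a \emph{first phase} player~0 reduces all blocks other than $\A\{\mu\}$
and the regular ones as in (a), choosing disjuncts according to the offer. In a
\emph{second phase} she treats the remaining blocks. Starting from a
$u$-configuration, the valuation is now fixed, and she closes a block iff its
principal literal is true. Starting from an exit configuration, she decomposes
only $\mu$, $\gamma$ and $\neg z\lor\beta$, and closes all resulting blocks by
$\neg z$.

As long as $\true$ is not dropped, every descendant of $\A\{\mu\}$ or of a
regular block contains one of $\mu,\gamma,\X\gamma,\true$. So the round just
described never produces $\A\emptyset$, and at the end of any honest round all
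these descendants contain $\X\gamma$.

(d) Suppose that a round ends with $\A\X S$ where $\A S$ is stray. Let player~1
move to the exit configuration. The play cannot end without blocks, since
$\G\chi$ or $\X\G\chi$ is always present. So it is infinite. The next letter of
its word lacks $z$, which falsifies every formula in $\mathcal U$.
Lemma~\ref{lem:word}(a) gives a bad trace, a contradiction.
\end{proof}

\begin{theorem}\label{thm:simulation}
If player $i$ wins $\game{\vartheta_\K}$ with memory $m$, then player $i$ wins
$\K$ with a strategy whose memory at every quiet position is at most $m$. In
particular, both games have the same winner.
\end{theorem}

\begin{proof}
Let $\sigma$ be the given strategy.

\emph{Case $i=0$.} Player~0 plays a round according to $\sigma$ and makes the
offer given by Lemma~\ref{lem:round}(a). If her opponent moves to $u^b$, she
continues from the $u^b$-configuration. This produces an infinite play which
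conforms to $\sigma$. Its word $w$ has $z$ everywhere and agrees on $P$ with the
play of $\K$. Every round contains $\A\{\mu\}$, so Lemma~\ref{lem:word}(a) gives
$w^t\models\mu$ for all $t$. Hence $\beta$ holds infinitely often and she wins.
At a quiet position $u$ the configuration is $C_u$, by Lemma~\ref{lem:round}(b)
and~(d). Her further behaviour is therefore determined by one of the at most $m$
subtrees of $\sigma$ at $C_u$.

\emph{Case $i=1$.} By Lemma~\ref{lem:round}(c) we can fix an honest round for
each $u$-configuration without stray blocks and each offer at $u$, and one for
each exit configuration without stray blocks. Consider an infinite play which
conforms to $\sigma$ and consists of such rounds. Let $w$ be its word.

The play has a bad trace. This is not an $\E$-trace, since no $\E$-block has a
$\U$-formula as a member. An $\A$-trace which avoids $\A\{\mu\}$ eventually
cycles through $\A\{\G\chi\}$, $\A(\false,\X\G\chi)$ and $\A\{\X\G\chi\}$, and so
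has an $\R$-thread. Hence the bad trace passes through $\A\{\mu\}$, and
Lemma~\ref{lem:word}(b) gives $w^t\not\models\gamma$ for some $t$. It follows
that the play never enters an exit configuration, since $z$ would be false from
then on. It also follows that $\beta$ holds only finitely often.

So player~1 wins $\K$ by translating each offer into the fixed round and
answering as $\sigma$ does. At a quiet position $u$ the configuration is $C_u$,
by Lemma~\ref{lem:round}(b) and~(c). The bound on the memory follows as before.

The last claim holds because $\game{\vartheta_\K}$ is determined.
\end{proof}

\subsection{The Memory of Winning Strategies}

\begin{theorem}\label{thm:memory}
For each $i\in\{0,1\}$ and $n\ge1$ there is a \ctlstar formula $\vartheta$ of
length $\Oh(n)$ and nesting depth two such that player $i$ wins
$\game{\vartheta}$, and each of this player's winning strategies has memory at
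least $2^{2^n}$.
\end{theorem}

\begin{proof}
Call player $i$ the \emph{responder} and the opponent the \emph{challenger}. We
describe a lookup game whose keys are the pairs $(j,b)$ with $0\le j<2^n$ and
$b\in\{0,1\}$. It repeats the following cycle, which starts in a position $u_I$
without a command.
\begin{enumerate}[label=(\arabic*)]
\item For $j=0,\dots,2^n-1$ in turn, the challenger chooses a bit $f(j)$, and
  $(j,f(j))$ is put into store~$0$.
\item The play passes through two fixed positions without commands. The second
  one, $u^*$, is quiet.
\item The counter $j$ runs upwards from $0$ again. The challenger stops it at
  some value, at $2^n-1$ at the latest.
\item The responder chooses a bit $b$, and $(j,b)$ is looked up.
\end{enumerate}
A position consists of a key and a constant number of further bits. Equality of
counters, comparison with a constant and incrementation are expressed by
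propositional formulas of length $\Oh(n)$. For the last of these, note that the
lowest bit always flips, and any other bit flips iff the one below it changes
from $1$ to $0$. So $\tau$ and $\vartheta:=\vartheta_\K$ have length $\Oh(n)$.

The lookup in (4) succeeds iff $b=f(j)$. Hence the responder wins, by answering
$f(j)$ if $i=0$ and $1-f(j)$ if $i=1$. Now take a strategy of the responder
whose memory at $u^*$ is less than $2^{2^n}$. At the start of any cycle there are
two functions $f\neq f'$ which lead to the same subtree at $u^*$. Choose $j$ with
$f(j)\neq f'(j)$. The responder gives the same answer to $j$ after both, so the
lookup succeeds for one of the two functions and fails for the other. The
challenger can thus dictate the outcome of every lookup, and the strategy is not
winning. The claim follows from Theorem~\ref{thm:simulation}.
\end{proof}

\subsection{Solving the Game on a Given Pre-Tableau}

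\begin{theorem}\label{thm:exptime}
The following problem is EXPTIME-complete: given a \ctlstar formula $\vartheta$
and a pre-tableau for it, decide whether $\vartheta$ is satisfiable. Hardness
holds for nesting depth two.
\end{theorem}

\begin{proof}
Membership is part of Proposition~\ref{prop:upper}. Every language in EXPTIME is
accepted by an alternating machine in polynomial space~\cite{CKS81}. With the
usual encoding of machine configurations as words, acceptance takes the
following form. The input determines a word $c_1\dots c_N$ of polynomial length
over a fixed alphabet. In each step player~0 chooses a bit $a$, player~1 chooses
a bit $b$, and every symbol $c_j$ is replaced by $h_{ab}(c_{j-1},c_j,c_{j+1})$.
The functions $h_{ab}$ and the border symbols $c_0,c_{N+1}$ are fixed. The input
is accepted iff player~0 can force an \emph{accepting} symbol to appear.

\smallskip\noindent\emph{The lookup game.}
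Keys are triples $(e,j,g)$ of a bit, an index and a symbol. A cycle begins by
putting the keys $(0,j,c_j)$ of the initial word into store~$0$. It continues
with stages $t=0,1,\dots$, where we write $e=t\bmod2$. In stage $t$, store $1-e$
is cleared and the players choose $a$ and $b$. Then player~0 announces symbols
$g_1,\dots,g_N$ one by one. If $g_j$ is accepting then $(e,j,g_j)$ is looked up.
Otherwise player~1 decides whether it is looked up. As soon as
$g_{j-1},g_j,g_{j+1}$ are known, the key $(1-e,j,h_{ab}(g_{j-1},g_j,g_{j+1}))$ is
put into store $1-e$. Any lookup ends the cycle and starts a new one.

Suppose that all earlier stages of the cycle have announced the true words of
the computation. Then a lookup of $(e,j,g)$ in stage $t$ succeeds iff $g$ is the
$j$-th symbol of the true word after $t$ steps. If the input is accepted,
player~0 follows her strategy for the machine and tells the truth. Then every
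cycle ends with a successful lookup. Otherwise player~1 keeps accepting symbols
out of the true words, and asks for a lookup precisely at the first false
announcement. Then no lookup succeeds.

A position records only $e,a,b,j$, three symbols and constantly many control
bits. So the game can be written as a lookup game $\K$ with $|P|=\Oh(\log N)$,
where $\tau$ lists all legal triples of positions in disjunctive normal form. By
inserting positions without commands we make every put quiet. By
Theorem~\ref{thm:simulation}, $\vartheta_\K$ is satisfiable iff the input is
accepted. Note that $\mu$, $\kappa_0$ and $\kappa_1$ have length $\Oh(\log N)$,
and that there are polynomially many regular blocks.

\smallskip\noindent\emph{The pre-tableau.}
We expand each round in the two phases from the proof of
Lemma~\ref{lem:round}(c), choosing principal formulas in some fixed order, but we
now include all required alternatives. In the first phase every branch has
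polynomial length, and is determined by a disjunct of $\tau$ and $\Oh(\log N)$
further binary choices. So this phase contributes polynomially many
configurations.

In the second phase every principal literal is $\true$, belongs to the
configuration, or contradicts it. By the exception in the definition of
pre-tableaux there is a single consistent line of play, and it is honest. Give a
block the weight $3^l$, where $l$ is the total length of those of its members
which do not begin with $\X$. Each move replaces a block by at most two blocks
with smaller $l$, so the total weight decreases. At the start of the phase there
are polynomially many blocks, each with $l=\Oh(\log N)$. So this phase has
polynomially many configurations, each of polynomial size.

It remains to count the configurations in which rounds start. None of them has a
stray block. Rounds from exit configurations all have the same successor. If $u$
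is not a put then, by Lemma~\ref{lem:round}(b), the successors of a round from a
$u$-configuration are of the form $C_{u'}$ or are one fixed exit configuration.
A put $u$ is quiet, so it is only entered as $C_u$, and the rounds from $C_u$
have polynomially many successors. The total is polynomial.

If a configuration has been expanded in several ways, we keep one of them. This
gives a pre-tableau for $\vartheta_\K$ in polynomial time.
\end{proof}

By the time hierarchy theorem there is an $\varepsilon>0$ such that no algorithm
solves this problem in time $\Oh(2^{s^\varepsilon})$ on inputs of size $s$.

\section{On the Fragment \ctlplus}
\label{sec:plus}

In this section $\vartheta$ is a \ctlplus formula, and \emph{state formula}
means a formula generated by $\varphi$ in the grammar of \ctlplus. The $\U$- and
$\R$-subformulas of $\vartheta$ are called \emph{fixpoint formulas}. Let $k$ be
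their number.

\subsection{Positional Refutations}

\begin{definition}
Let $\Delta$ be a non-empty set of fixpoint formulas. The block $\A\Delta$ is
\emph{critical} if all members of $\Delta$ are $\U$-formulas, and $\E\Delta$ is
\emph{critical} if some member is. A round \emph{preserves} $Q\Delta$ if this
block is in its first configuration, and non-spawning connections lead from there
to $Q\X\Delta$ in its last configuration.
\end{definition}

There are fewer than $2^{k+1}$ critical blocks.

\begin{lemma}\label{lem:critical}
An infinite play of $\game{\vartheta}$ has a bad trace iff some critical block
is preserved by all but finitely many rounds.
\end{lemma}

\begin{proof}
Take any trace and a round $t\ge1$ after its last spawning connection. Let
$Q\Delta_t$ be the block of the trace at the start of this round. By the
grammar, $\Delta_t$ consists of state formulas and fixpoint formulas. A state
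formula is decomposed into state formulas or leaves the block. A fixpoint
formula $\alpha$ yields state formulas and possibly $\X\alpha$. Hence
$\Delta_{t+1}$ is a non-empty set of fixpoint formulas from $\Delta_t$, and each
of them descends from itself. So $\Delta_t$ is eventually equal to some
$\Delta$. From then on all rounds preserve $Q\Delta$, every member of $\Delta$
carries a thread, and there are no other threads. Thus the trace is bad iff
$Q\Delta$ is critical.

Conversely, suppose that almost all rounds preserve a critical block $Q\Delta$.
The modal step between two such rounds connects $Q\X\Delta$ to $Q\Delta$. For
$Q=\E$ this is because the only $\E$-block after a modal step comes from the
selected one. So the chains of connections join to a trace, which is bad by the
first part.
\end{proof}

\begin{theorem}\label{thm:positional}
If $\vartheta\in{}$\ctlplus is unsatisfiable then player~1 has a positional
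winning strategy in $\game{\vartheta}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:fll}(a) no reachable configuration repeats within a
round, so there are finitely many rounds. Consider the game in which player~0
moves from the first configuration of a round to a node representing the entire
round. From there the play proceeds to the last configuration of the round,
where player~1 moves as before. Configurations which end a play become sinks.

By Lemma~\ref{lem:critical}, player~1 wins iff the play reaches an inconsistent
sink, or if there is a critical block $B$ such that the play visits infinitely
many rounds and only finitely many that do not preserve $B$. This is a Rabin
condition. Finite games with a Rabin condition are determined, and if the player
with this objective wins then he wins positionally~\cite{Kla94,Zie98}. Player~0
does not win, since otherwise she would win $\game{\vartheta}$. Player~1 only has
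choices in modal configurations, so his strategy is also a positional winning
strategy in $\game{\vartheta}$.
\end{proof}

\subsection{A Decision Procedure without Determinisation}

Whether a round preserves a block depends on the connections inside the round.
We replace this by a stricter condition which ignores connections. An infinite
play is \emph{clean} if, for every critical block $B$, infinitely many modal
steps lead to a configuration without $B$. By Lemma~\ref{lem:critical} clean
plays are won by player~0.

\begin{lemma}\label{lem:clean}
Let $\vartheta\in{}$\ctlplus be satisfiable. On every pre-tableau for
$\vartheta$, player~0 has a strategy which avoids inconsistent configurations
and makes all infinite plays clean.
\end{lemma}

\begin{proof}
She maintains a state $s$ of a model in which the configuration is true. In the
rules for $\A(\ell,\Sigma)$ and $\A(Q\varphi,\Sigma)$ she takes the left
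alternative iff the principal formula holds in $s$. So she never needs a move
that the pre-tableau omits. For $\E(\varphi\lor\psi,\Pi)$ she takes an
alternative that is true in $s$. For $\E(\varphi\U\psi,\Pi)$ she takes the left
one iff $s\models\psi$, and for $\E(\varphi\R\psi,\Pi)$ iff $s\models\varphi$.
These choices keep the configuration true because, in the last two cases,
$\varphi$ and $\psi$ are state formulas.

If player~1 selects $\E\X\Pi$, she takes a path $\pi$ from $s$ which satisfies
all of $\X\Pi$, moves to its second state and remembers $\pi^1$. Whenever the
path remembered from the previous modal step qualifies as $\pi$, she takes that
one. If there is no $\E$-block she moves to any successor of $s$.

Suppose that a critical block $Q\Delta$ is in the first configuration of every
round $t\ge t_0$, where $t_0\ge1$. Let $s_t$ be the state in round $t$. We claim
for $t\ge t_0$ and $\alpha\in\Delta$:
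\begin{equation}\label{eq:claim}
 \text{if }\alpha=\varphi\U\psi\text{ then }s_t\not\models\psi;
 \qquad
 \text{if }\alpha=\varphi\R\psi\text{ then }s_t\not\models\varphi .
\end{equation}
Round $t$ ends with the block $Q\X\Delta$. By the grammar, $\X\alpha$ is not a
subformula of $\vartheta$, whereas all formulas at the start of a round are.
Following the copies of $\X\alpha$ backwards, we therefore reach an unfolding of
$\alpha$ in a $Q$-block in the same round. For $Q=\E$ the claim now follows from
the definition of the strategy. For $Q=\A$ we have $\alpha=\varphi\U\psi$, and
the unfolding has put $\psi$ into the block. Assume $s_t\models\psi$. Then every
later block on this chain contains a state formula that is true in $s_t$: the
Boolean rules maintain this property, and a true literal or quantified formula
is never dropped. But the chain ends in $\A\X\Delta$, which contains no state
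formula. This proves~\eqref{eq:claim}.

By~\eqref{eq:claim} the path $s_{t_0}s_{t_0+1}\dots$ satisfies no $\U$-formula of
$\Delta$. For $Q=\A$ this contradicts $s_{t_0}\models\A\bigvee\Delta$. For $Q=\E$
let $\pi_t$ be the path remembered at the start of round $t$. It satisfies all
of $\Delta$, and by~\eqref{eq:claim} also all of $\X\Delta$. So
$\pi_{t+1}=\pi_t^1$ for $t\ge t_0$. Thus $\pi_{t_0}=s_{t_0}s_{t_0+1}\dots$, which
is a contradiction because $\Delta$ contains a $\U$-formula.
\end{proof}

\begin{theorem}\label{thm:plus}
Given $\vartheta\in{}$\ctlplus and a pre-tableau for it, satisfiability is
decidable in polynomial time. If $\vartheta$ is satisfiable then player~0 wins
$\game{\vartheta}$ with memory at most $2^{k+1}$.
\end{theorem}

\begin{proof}
Let $B_0,\dots,B_{c-1}$ be the critical blocks which occur in the pre-tableau.
Annotate its configurations with a counter $j$ modulo $c$. The counter advances
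when a modal step leads to a configuration without $B_j$. An infinite play is
clean iff the counter advances infinitely often. If $c=0$ then all infinite
plays are clean and no counter is needed.

We obtain a B\"uchi game of polynomial size, with the condition placed on edges.
By Lemmas~\ref{lem:critical} and~\ref{lem:clean} and
Proposition~\ref{prop:fll}(b), player~0 wins it iff $\vartheta$ is satisfiable.
B\"uchi games are solvable in polynomial time and positionally determined. A
positional winning strategy yields a winning strategy in $\game{\vartheta}$ with
memory at most $\max(c,1)\le2^{k+1}$.
\end{proof}

\subsection{Optimality}

No annotation of subexponential size can replace the counter.

\begin{theorem}\label{thm:pluslower}
For every $n\ge1$ there is a satisfiable \ctlplus formula of length $\Oh(n)$ for
which every winning strategy of player~0 has memory at least $2^n$.
\end{theorem}

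\begin{proof}
Use propositions $a,y_0,\dots,y_n$. For $1\le i\le n$ let
$\iota_i:=y_{i-1}\land\neg y_i$, $\alpha_i^0:=\F(\iota_i\land\neg a)$ and
$\alpha_i^1:=\F(\iota_i\land a)$. The formula is
$\neg y_0\land\A\G(\A\zeta\land\E\lambda)$, where
\begin{align*}
 \zeta&:=\bigvee_{i=1}^n(\alpha_i^0\land\alpha_i^1),\\
 \lambda&:=\bigwedge_{i=1}^n(y_{i-1}\lor\neg y_i)\land
 \Big(\big(\neg y_0\land a\land\true\land\bigwedge_{i=1}^n\E\X\iota_i\big)
   \lor(y_0\land\E\X\neg y_0)\Big).
\end{align*}
For $v\in\{0,1\}^n$ put $S_v:=\{\alpha_1^{v_1},\dots,\alpha_n^{v_n}\}$. Then
$\zeta$ fails on a path iff all of $S_v$ fails for some $v$.

A model has states $v$ and $(v,i)$, with edges from $v$ to each $(v,i)$ and from
there to the successor of $v$ in a cyclic order of $\{0,1\}^n$. The state $v$ is
labelled with $a$. The state $(v,i)$ is labelled with $y_0,\dots,y_{i-1}$, and
with $a$ iff $v_i=1$. Every path meets, for every $v$, some state $(v,i)$. So it
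satisfies $\zeta$.

Let $\sigma$ be a winning strategy. All its plays are infinite. By $\lambda$,
every even round ends with exactly the literals
$\true,a,\neg y_0,\dots,\neg y_n$ and with the $\E$-blocks $\E\{\X\iota_i\}$. If
player~1 selects the $i$-th of them, then the next letter of the word satisfies
$\iota_i$ and no other $\iota_j$, and that round ends with the single $\E$-block
$\E\{\X\neg y_0\}$.

Apart from the block for $\G$, every $\A$-block at the end of a round is
$\A\X S$ with $S\subseteq S_v$ for some $v$. If $S$ had no member with index
$i$, then player~1 would win by selecting $i$ from then on, by
Lemma~\ref{lem:word}(a). So $S=S_v$. Conversely, every $\A\X S_v$ is present at
the end of every even round. To see this, start in $\A\{\zeta\}$ and follow, for
each $i$, the conjunct $\alpha_i^{v_i}$, then the block with $\X\alpha_i^{v_i}$,
then the conjuncts $\iota_i$ and $y_{i-1}$. The literals $y_{i-1}$ have to be
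dropped. Hence all even rounds end in the same configuration $D$.

Each subtree $T$ of $\sigma$ at $D$ defines a vector $v(T)\in\{0,1\}^n$. Its
$i$-th bit is $1$ iff the letter that follows the selection of $i$ contains $a$.
Suppose that some $v$ differs from all $v(T)$. Then player~1 can always select an
$i$ with $v(T)_i\neq v_i$ for the current subtree $T$. The resulting word
falsifies all of $S_v$ and hence $\zeta$. By Lemma~\ref{lem:word}(a) he wins, a
contradiction. So there are at least $2^n$ subtrees at $D$.
\end{proof}

It was also necessary to pass to clean plays. For the original condition the
doubly exponential size of the automaton in~\cite[Section~6.1]{FLL13} cannot be
avoided.

\begin{proposition}\label{prop:exact}
Let $\psi:=p\lor\bigvee_{i=1}^n(a_i^0\land a_i^1)$. A DPA which accepts an
infinite play of $\game{\A\G\A\F\psi}$ iff it has no bad $\A$-trace has at least
$2^{2^{n-1}}$ states.
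\end{proposition}

\begin{proof}
Round $1$ can start in $C=\{\A\{\G\A\F\psi\},\A\{\F\psi\}\}$. From there on
player~0 closes blocks by $p$ only. She can reduce $\A\{\F\psi\}$ to the blocks
$D_q=\A(p,T_q,\X\F\psi)$, $q\in\{0,1\}^n$, closing the branch which contains
$\true$.

For $Y\subseteq\{0,1\}^n$ let $x_Y$ be the following sequence of moves from $C$.
She performs this reduction and closes all $D_q$ with $q\notin Y$. Then she
unfolds $\G$, drops $\false$, spawns a new block $\A\{\F\psi\}$ and reduces it as
well. The resulting configuration does not depend on $Y$. From there, let $y_q$
close all $D_{q'}$ with $q'\neq q$, drop the literals of $D_q$, and return to $C$
by a modal step. The round in $x_Yy_q$ preserves $\A\{\F\psi\}$, the only
critical block of $C$, iff $q\in Y$.

Suppose that the DPA has $m$ states with $m^2<2^{2^n}$. Then for each state there
are $Y\neq Y'$ such that $x_Y$ and $x_{Y'}$ lead from it to the same state with
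the same greatest priority. We may assume that there is a $q\in Y\setminus Y'$.
Extend one play by $x_Yy_q$ and another by $x_{Y'}y_q$, and repeat this forever.
The DPA accepts both plays or neither. By Lemma~\ref{lem:critical} only the first
has a bad trace.
\end{proof}

\section{Comparison with Existing Results}
\label{sec:compare}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
Aspect & \ctlplus & \ctlstar\\
\midrule
States of an exact DPA for $\A$-traces & $2^{2^{\Theta(n)}}$ & $2^{2^{\Theta(n)}}$\\
Index of such a DPA & at most $2$ \cite{FLL13} & $2^{\Theta(n)}$\\
Memory of player 0 & $2^{\Theta(n)}$ & $2^{2^{\Theta(n)}}$\\
Memory of player 1 & $1$ & $2^{2^{\Theta(n)}}$\\
Satisfiability, given a pre-tableau & in P & EXPTIME-complete\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of the winning condition for formulas of size at most $n$.}
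\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds. The upper bounds on automata are
due to~\cite{FLL13}. The constructions given there yield doubly exponential
memory for both players and both logics. To our knowledge, the lower bounds in
the table and the last three entries for \ctlplus are new.

The closest earlier lower bounds concern the complexity of the two logics and
the size of their models~\cite{VS85,JL03,Lan08}. They say nothing about how the
cost is divided between the configurations and the annotation. Indeed they hold
for \ctlplus, where the analogues of Theorems~\ref{thm:memory}
and~\ref{thm:exptime} are false. Our results do not conflict with procedures that
avoid B\"uchi determinisation, such as that of Kupferman and
Vardi~\cite{KV05b}, which need no deterministic automaton for the winning
condition.

Trace conditions are known to be expensive in other settings. Checking one on a
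given finite graph is PSPACE-complete for size-change termination~\cite{LJB01}
and for circular proofs in linear logic~\cite{NST19}.
Theorem~\ref{thm:exptime} concerns a game instead, and the graph must be the
complete expansion of a formula under some order of the rules.

Several ingredients of our proofs are borrowed. Encoding arbitrary transition
relations in the input, as in Theorem~\ref{thm:universal}, is the idea behind
Yan's full automata~\cite{Yan08}. Asking whether the last key has occurred
before is the standard source of doubly exponential lower bounds for
deterministic automata~\cite{CKS81,KV05a,KR10}. Addresses are compared by Boolean
combinations of unnested temporal formulas in~\cite{JL03}. The final counting
step in Theorem~\ref{thm:pluslower} follows the lower bounds for Muller
games~\cite{DJW97}, and the counter in Theorem~\ref{thm:plus} is the usual one
for generalised B\"uchi conditions. What we add is the control over the
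configurations in Lemma~\ref{lem:round}, and the observation that for \ctlplus
it suffices to watch critical blocks disappear.

\section{Further Work}
\label{sec:further}

The threshold between the two columns of Table~\ref{tab:summary} is sharp with
respect to nesting depth. It would be interesting to locate it with respect to
the operators as well. Theorems~\ref{thm:memory} and~\ref{thm:exptime} use a
binary $\U$ below $\F$. We have not determined the memory, or the complexity on a
given pre-tableau, for the extension of \ctlplus by fairness operators.

Our lower bounds are worst-case statements about the rules of~\cite{FLL13}. The
formula $\mu$ contains redundant disjuncts which a preprocessor could remove. One
may ask for analogous bounds for calculi which simplify configurations or label
nodes with maximal consistent sets. On the practical side, the counter of
Theorem~\ref{thm:plus} has yet to be compared experimentally with co-B\"uchi
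determinisation.

\begin{thebibliography}{DKMV23}\small

\bibitem[ALM23]{ALM23}
B.~Afshari, G.~E. Leigh, and G.~Men\'endez Turata.
A cyclic proof system for full computation tree logic.
In \emph{Proc.\ CSL}, 2023.

\bibitem[CKS81]{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{J.~ACM}, 28(1), 1981.

\bibitem[DJW97]{DJW97}
S.~Dziembowski, M.~Jurdzi\'nski, and I.~Walukiewicz.
How much memory is needed to win infinite games?
In \emph{Proc.\ LICS}, 1997.

\bibitem[DKMV23]{DKMV23}
M.~Dekker, J.~Kloibhofer, J.~Marti, and Y.~Venema.
Proof systems for the modal $\mu$-calculus obtained by determinizing automata.
In \emph{Proc.\ TABLEAUX}, 2023.

\bibitem[EH85]{EH85}
E.~A. Emerson and J.~Y. Halpern.
Decision procedures and expressiveness in the temporal logic of branching time.
\emph{J.~Comput.\ Syst.\ Sci.}, 30(1), 1985.

\bibitem[EJ99]{EJ99}
E.~A. Emerson and C.~S. Jutla.
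The complexity of tree automata and logics of programs.
\emph{SIAM J.~Comput.}, 29(1), 1999.

\bibitem[FLL13]{FLL13}
O.~Friedmann, M.~Latte, and M.~Lange.
Satisfiability games for branching-time logics.
\emph{Log.\ Methods Comput.\ Sci.}, 9(4:5), 2013.

\bibitem[HSE16]{HSE16}
D.~Hausmann, L.~Schr\"oder, and C.~Egger.
Global caching for the alternation-free $\mu$-calculus.
In \emph{Proc.\ CONCUR}, 2016.

\bibitem[JL03]{JL03}
J.~Johannsen and M.~Lange.
CTL$^+$ is complete for double exponential time.
In \emph{Proc.\ ICALP}, 2003.

\bibitem[Kla94]{Kla94}
N.~Klarlund.
Progress measures, immediate determinacy, and a subset construction for tree automata.
\emph{Ann.\ Pure Appl.\ Logic}, 69, 1994.

\bibitem[KR10]{KR10}
O.~Kupferman and A.~Rosenberg.
The blow-up in translating LTL to deterministic automata.
In \emph{Proc.\ MoChArt}, 2010.

\bibitem[KV05a]{KV05a}
O.~Kupferman and M.~Y. Vardi.
From linear time to branching time.
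\emph{ACM Trans.\ Comput.\ Log.}, 6(2), 2005.

\bibitem[KV05b]{KV05b}
O.~Kupferman and M.~Y. Vardi.
Safraless decision procedures.
In \emph{Proc.\ FOCS}, 2005.

\bibitem[Lan08]{Lan08}
M.~Lange.
A purely model-theoretic proof of the exponential succinctness gap between CTL$^+$ and CTL.
\emph{Inf.\ Process.\ Lett.}, 108, 2008.

\bibitem[LJB01]{LJB01}
C.~S. Lee, N.~D. Jones, and A.~M. Ben-Amram.
The size-change principle for program termination.
In \emph{Proc.\ POPL}, 2001.

\bibitem[L\"od99]{Loe99}
C.~L\"oding.
Optimal bounds for transformations of $\omega$-automata.
In \emph{Proc.\ FSTTCS}, 1999.

\bibitem[Mic88]{Mic88}
M.~Michel.
Complementation is more difficult with automata on infinite words.
Manuscript, CNET, Paris, 1988.

\bibitem[NST19]{NST19}
R.~Nollet, A.~Saurin, and C.~Tasson.
PSPACE-completeness of a thread criterion for circular proofs in linear logic
with least and greatest fixed points.
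In \emph{Proc.\ TABLEAUX}, 2019.

\bibitem[Pit07]{Pit07}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
\emph{Log.\ Methods Comput.\ Sci.}, 3(3:5), 2007.

\bibitem[Rey11]{Rey11}
M.~Reynolds.
A tableau-based decision procedure for CTL$^*$.
\emph{Formal Aspects Comput.}, 23(6), 2011.

\bibitem[VS85]{VS85}
M.~Y. Vardi and L.~Stockmeyer.
Improved upper and lower bounds for modal logics of programs.
In \emph{Proc.\ STOC}, 1985.

\bibitem[Wag79]{Wag79}
K.~Wagner.
On $\omega$-regular sets.
\emph{Inf.\ Control}, 43(2), 1979.

\bibitem[Yan08]{Yan08}
Q.~Yan.
Lower bounds for complementation of $\omega$-automata via the full automata technique.
\emph{Log.\ Methods Comput.\ Sci.}, 4(1:5), 2008.

\bibitem[Zie98]{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theor.\ Comput.\ Sci.}, 200, 1998.

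\end{thebibliography}
\end{document}
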